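# Limits of Residual Stopping Criteria in the Inexact Singular Value Thresholding Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Singular Value Thresholding algorithm (SVT) for matrix completion converges when the errors in its thresholding steps are summable. Implementations do not see these errors. They stop a Lanczos process when its Ritz residuals fall below a tolerance $\eta_k$, and we determine how fast $\eta_k$ must decay. Let each Lanczos call start from a new Gaussian block of $b$ vectors and deflate at a level proportional to $\eta_k$. Let $\mu$ be the largest multiplicity of a nonzero singular value of the solution. We assume exact arithmetic, $\eta_k\to0$, $\eta_{k+1}/\eta_k\to1$, and a nondegenerate problem whose dual solution has rank larger than $b$. If $\sum_k\eta_k^{\max\{b-\mu+1,0\}}$ diverges, then with probability one SVT does not converge to the solution, whichever residual criterion is used. The condition is sharp: if the series converges and the exact iterates satisfy a spectral condition, a suitable criterion gives convergence with probability tending to one as the tolerances are scaled down. Almost all data give a nondegenerate problem with $\mu=1$. In this setting single-vector Lanczos therefore needs summable tolerances, and no polynomial schedule suffices when a singular value is repeated. On explicit rank-two problems, the latter failure persists when one generic starting vector is reused.

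## 1 Introduction

Matrix completion is the task of recovering $A\in\mathbb R^{n_1\times n_2}$ from the entries indexed by a set $\Omega$. Given $\tau>0$, the *Singular Value Thresholding* (SVT) algorithm of Cai, Candès and Shen [3] approximates the solution $X^*$ of

$$\min_X\ \tau\|X\|_*+\tfrac12\|X\|_F^2\quad\text{s.t.}\quad\mathcal P_\Omega(X)=\mathcal P_\Omega(A),\tag{1}$$

where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. Every iteration needs all singular triplets of a sparse matrix that lie above $\tau$. For large problems these are approximated by Lanczos bidiagonalization.

Bellavia, Bertini, Palitta and Porcelli [1] proved that SVT converges if the resulting errors are summable, and proposed three stopping criteria with thresholds $C/k^{2+\epsilon}$. The first, FROB, is rigorous but generates almost the whole space in their experiments. The other two are built on Ritz residuals. FROBBND is rigorous under assumptions on the Ritz values, while FROBBND-$r_k$, the only one that saved work, is heuristic. This leaves open whether the schedule can be relaxed, and whether residuals alone can ensure convergence.

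We show that both questions are governed by the series

$$\sum_k\eta_k^{\,\nu},\qquad \nu:=\max\{b-\mu+1,\,0\}.\tag{2}$$

Here $\eta_k$ is the residual tolerance, $b$ is the Lanczos block size, and $\mu$ is the largest multiplicity of a nonzero singular value of $X^*$. The series does not measure an accumulation of small errors, which SVT damps near a nondegenerate solution. It counts the calls that pass the residual test while an entire singular triplet is missing. As SVT approaches $X^*$, it reproduces the multiplicities of $X^*$ up to $O(\eta_k)$, and such a miss then has probability of order $\eta_k^\nu$.

The earlier analyses of inexact SVT that we know give upper bounds on the error, for deterministic perturbations [1] and for stochastic ones [2]. Lei and Zhou [6] give a necessary and sufficient condition on the step sizes of exact SVT. Misconvergence of a single Lanczos run is classical [8], as is the delay caused by close eigenvalues [13]. Random starts are analyzed in [4, 5, 14], and their robustness to clusters in [7, 11, 12]. The exponent $b-\mu+1$ is the known small-ball exponent for the least singular value of a $\mu\times b$ Gaussian matrix; see [10]. The Lanczos results just cited concern one given matrix. Here the matrices are produced by the earlier inexact calls, and we obtain necessary conditions for convergence of the outer iteration.

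We write $n=\min\{n_1,n_2\}$, order singular values decreasingly, and set $\sigma_{n+1}=0$. A Gaussian matrix has independent standard normal entries, and $\mathcal K_j(H,S)=\operatorname{Range}[S,HS,\dots,H^{j-1}S]$. In proofs, $c$ and $C$ are positive constants that may change from line to line. Arithmetic is exact throughout.

### Contributions

- On nondegenerate problems, with independent starts and slowly varying tolerances, divergence of (2) rules out convergence for every residual criterion. On other problems it rules out convergence with a regular dual limit. In both cases the dual solution must have rank larger than $b$ (Theorem 3.1).
- A matching converse holds with high probability, under a spectral condition on the exact iterates (Theorem 3.2).
- A double singular value also defeats a reused generic starting vector (Theorem 3.3). Under a gap condition, it gives a dimension-free lower bound on the error of FROBBND-$r_k$ (Theorem 3.4).

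Section 2 fixes the setting. Section 3 contains the results, Section 4 applies them to examples and to the criteria of [1], and Section 5 concludes. Three auxiliary lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 The SVT algorithm

Let $\mathcal L=\{Y:\mathcal P_\Omega(Y)=Y\}$, and let $\mathcal S_\tau$ replace each singular value $\sigma$ by $\max\{\sigma-\tau,0\}$. Starting from $\widetilde Y^0\in\mathcal L$, inexact SVT computes

$$\widetilde X^k=\mathcal S_\tau(\widetilde Y^{k-1})+\Delta^k,\qquad \widetilde Y^k=\widetilde Y^{k-1}+\delta_k\mathcal P_\Omega(A-\widetilde X^k).\tag{3}$$

The step sizes are deterministic, with $0<\inf\delta_k\le\sup\delta_k<2$. By [1, Section 3.1], $\sum_k\|\Delta^k\|_F<\infty$ implies $\widetilde X^k\to X^*$.

The map $\mathcal S_\tau$ is firmly nonexpansive. With $\beta=\inf\delta_k(2-\delta_k)$, the exact step $\Phi_k(Y)=Y+\delta_k\mathcal P_\Omega(A-\mathcal S_\tau(Y))$ therefore satisfies

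$$\|\Phi_k(Y)-\Phi_k(Z)\|_F^2\le\|Y-Z\|_F^2-\beta\|\mathcal S_\tau(Y)-\mathcal S_\tau(Z)\|_F^2,\qquad Y,Z\in\mathcal L.\tag{4}$$

A *dual solution* is a matrix $Y^*\in\mathcal L$ with $\mathcal S_\tau(Y^*)=X^*$, or equivalently $\mathcal P_\Omega(\mathcal S_\tau(Y^*))=\mathcal P_\Omega(A)$. Dual solutions exist, and by (4) the exact iterates $Y^k$ converge to one.

Assume $X^*\ne0$, with rank $r$ and compact SVD $U\Sigma V^T$. Define

$$\mathcal P_T(Y)=Y-(I-UU^T)Y(I-VV^T),\qquad \mathcal M=\{Y\in\mathcal L:\mathcal P_T(Y)=X^*+\tau UV^T\}.$$

The dual solutions are the points of the affine space $\mathcal M$ with $\|Y-\mathcal P_T(Y)\|_2\le\tau$.

**Definition 2.1.** A dual solution $Y^*$ is *regular* if $\sigma_{r+1}(Y^*)<\tau$ and every equality $\sigma_i=\sigma_{i+1}$, $1\le i\le n$, that holds at $Y^*$ also holds at all nearby points of $\mathcal M$. Problem (1) is *nondegenerate* if $\mathcal M=\{Y^*\}$ and $\sigma_{r+1}(Y^*)<\tau$.

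For every $\Omega$, almost all data give a nondegenerate problem (Lemma A.3), and then $Y^*$ is regular. If $X^*$ has low rank and is oversampled, $\mathcal M$ is not a point. A dual solution is still regular whenever $\tau>\sigma_{r+1}(Y^*)>\dots>\sigma_n(Y^*)>0$.

### 2.2 Lanczos bidiagonalization and residual criteria

Fix $\kappa\in(0,1]$. The inputs of a call are a matrix $Y$, a starting block $G\in\mathbb R^{n_1\times b}$ and a tolerance $\eta>0$. Set $\mathcal V_1=\operatorname{Range}(Y^TG)$. At step $j$, let $\Pi_j$ and $\Pi_j'$ be the orthogonal projectors onto $\mathcal V_j$ and $Y\mathcal V_j$, and set

$$M_j=Y\Pi_j,\qquad F_j=(I-\Pi_j)Y^T\Pi_j'.$$

The *Ritz triplets* $(\tilde\sigma_i,\tilde u_i,\tilde v_i)$ are the nonzero singular triplets of $M_j$. They satisfy $Y\tilde v_i=\tilde\sigma_i\tilde u_i$ and have residuals

$$\rho_i=\|Y^T\tilde u_i-\tilde\sigma_i\tilde v_i\|=\|F_j\tilde u_i\|.$$

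To obtain $\mathcal V_{j+1}$, add to $\mathcal V_j$ the left singular vectors of $F_j$ with singular values larger than $\kappa\eta$. The process *ends* when there are none.

Since $\mathcal V_j+\operatorname{Range}(F_j)=\mathcal V_j+Y^TY\mathcal V_j$, this is block Lanczos with deflation of small residual directions, in the spirit of [9]. For $b=1$, the matrices $M_j$ and the residuals $\rho_i$ are those of [1].

**Definition 2.2.** A *residual criterion* returns $\widetilde X=\mathcal S_\tau(M_\ell)$ at a step $\ell$, no later than the end of the process, at which $\rho_i\le\eta$ for all $\tilde\sigma_i>\tau$. The choice of $\ell$ may depend measurably on the current call, on the past, and even on $X^*$. The *exhaustive* criterion always takes the last step.

At iteration $k$ of (3) the inputs are $\widetilde Y^{k-1}$, a block $G^k$ and a deterministic tolerance $\eta_k$. We speak of *independent starts* if each $G^k$ is Gaussian and independent of the past.

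For $b=1$, FROBBND stops at the first step with

$$\sum_i\rho_i(2\tilde\sigma_i+\rho_i)<\theta_k,\tag{5}$$

and FROBBND-$r_k$ restricts the sum to $\tilde\sigma_i>\tau$. Both give $\rho_i\le\eta_k:=\theta_k/(2\tau)$ for the Ritz values above $\tau$. As $F_j$ has rank at most one, the sum is at most $3\|Y\|_F\|F_j\|_2$. On any bounded set of matrices $Y$, both are therefore residual criteria for a suitable $\kappa$.

This is enough for Theorems 3.1 and 3.3, which use the end of the process only near a dual solution $Y^*$. Moreover, they use it only at dimension at least $d-1$, where $d$ is the number of distinct nonzero singular values of $Y^*$. They thus remain valid if the process is forced to reach a prescribed dimension $s\le d-1$.

## 3 Limits of the inexact SVT method

### 3.1 The probability of a miss

We first study one call. The main difficulty is that a cluster of singular values may have width $K\eta$, with $K$ much larger than $\kappa$, so that it cannot simply be treated as a multiple singular value.

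**Proposition 3.1.** *Let $\operatorname{rank}(Z)>b$ and $\sigma_r(Z)>\tau>\sigma_{r+1}(Z)$. Let $\mu$ be the largest multiplicity of a singular value of $Z$ above $\tau$, let $\nu$ be as in (2), and let $K>0$. There are $\varepsilon,c>0$ with the following property. Suppose that $\eta\le\varepsilon$, $\|Y-Z\|_F\le\varepsilon$, and*

$$\sigma_i(Y)-\sigma_{i+1}(Y)\le K\eta\quad\text{whenever }\ \sigma_i(Z)=\sigma_{i+1}(Z),\ \ 1\le i\le n.\tag{6}$$

*Then, for Gaussian $G$, with probability at least $c\eta^\nu$ every step of the process has $\sigma_r(M_j)<\tau$.*

*Proof.* The process commutes with orthogonal changes of basis, and these preserve the law of $G$. Replacing $Y$ and $Z$ by the diagonal matrices of their ordered singular values does not increase their distance. We may thus assume that both are diagonal.

*Step 1: a reference start.* Split $\{1,\dots,\operatorname{rank}(Z)\}$ into groups according to the value of $\sigma_i(Z)$. Fix a group $\Gamma_*$ of size $\mu$ above $\tau$. Let $\mathcal I$ consist of the first $\min\{\mu-1,b\}$ indices of $\Gamma_*$ and the first $\min\{|\Gamma|,b\}$ indices of every other group $\Gamma$. Then $\mathcal I$ omits an index of $\Gamma_*$. Also $w:=|\mathcal I|\ge b$, since either some group contributes $b$ indices or $w=\operatorname{rank}(Z)-1$.

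Let $G_0$ have the rows $e_1^T,\dots,e_b^T,e_1^T,\dots$ in cyclic order on $\mathcal I$, and zero rows elsewhere. Put $S_0=Z^TG_0$. The columns of $S_0$ have disjoint supports of size $\lfloor w/b\rfloor$ or $\lceil w/b\rceil$, and the singular values of $Z$ are distinct on each support. By the Vandermonde determinant,

$$\dim\mathcal K_j(Z^TZ,S_0)=w_j:=\min\{jb,w\}.$$

Set $t_j=w_{j+1}-w_j$ and $J=\lceil w/b\rceil$, so that $t_J=0$.

*Step 2: stability.* For $(Y,S)$ near $(Z,S_0)$, consider an auxiliary process. It starts from $\operatorname{Range}(S)$ and, at step $j$, adds exactly the $t_j$ leading left singular vectors of $F_j$. At $(Z,S_0)$ it generates the Krylov spaces above, $Z$ is injective on them, and $\operatorname{rank}(F_j)=t_j$.

Spectral projectors are smooth in the presence of a gap. By induction on $j\le J$, the matrices $\Pi_j,\Pi_j',F_j$ are therefore smooth functions of $(Y,S)$ near $(Z,S_0)$. Choose a ball $\mathcal N$ around this pair on which every $F_j$ is $L$-Lipschitz and

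$$\sigma_{t_j}(F_j)\ge c_0>0\quad(j<J),\qquad \sigma_r(Y\Pi_J)<\tau.\tag{7}$$

The last inequality holds at the center because there $\Pi_J$ is the coordinate projector onto $\mathcal I$.

Call $(\widehat Y,\widehat S)\in\mathcal N$ *confined* if $\operatorname{Range}(\widehat S)$ lies in a $w$-dimensional invariant subspace of $\widehat Y^T\widehat Y$. Its $j$th Krylov space then has dimension at most $w_j$. By (7) and induction, the auxiliary process generates these Krylov spaces, with $\operatorname{rank}(F_j)=t_j$.

Suppose that $(Y,Y^TG)\in\mathcal N$ is within distance $\xi$ of a confined pair. Then $\sigma_{t_j+1}(F_j)\le L\xi$ for $j\le J$. If

$$L\xi\le\kappa\eta<c_0,\tag{8}$$

the actual process coincides with the auxiliary one and ends at step $J$. Since the spaces are nested, (7) gives $\sigma_r(M_j)<\tau$ at every step.

*Step 3: a set of bad starts.* Let $h>0$ be small and $\varepsilon\le h$. Consider the following event:

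- every row of $G-G_0$ has norm at most $h$;
- if $\mu\le b$, the last row of $G$ in $\Gamma_*$ lies within $h\eta$ of the span of the other $\mu-1$ rows in $\Gamma_*$.

If $\mu>b$, its probability is a positive constant. If $\mu\le b$, condition on all the other rows. The admissible values of the last row in $\Gamma_*$ include the product of a $(\mu-1)$-dimensional ball of radius $h/2$ and a $\nu$-dimensional ball of radius $h\eta/2$. In both cases the probability is at least $c_h\eta^\nu$.

On this event, form $\widehat G$ by setting to zero the rows beyond $\operatorname{rank}(Z)$ and, if $\mu\le b$, projecting the last row in $\Gamma_*$ onto the span just mentioned. Put $\widehat S=Y^T\widehat G$. By (6), $\sigma_i(Y)\le nK\eta$ for $i>\operatorname{rank}(Z)$. Hence

$$\|Y^TG-\widehat S\|_F\le Ch\eta.$$

Here and below $C$ is independent of $h$ and $\eta$.

For each group $\Gamma$, the block of rows $\widehat S_\Gamma$ is within $Ch$ of the corresponding block of $S_0$. Its rank is thus at least $|\mathcal I\cap\Gamma|$. By its size, or by construction, its rank is no larger. The orthogonal projector $\Theta$ onto its range is consequently within $Ch$ of the coordinate projector $\Theta_0$ onto $\mathcal I\cap\Gamma$.

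By (6), the diagonal block of $Y$ on $\Gamma$ is $zI+E$, where $z$ is a scalar, $E$ is diagonal and $\|E\|_2\le nK\eta$. Replace this block by

$$zI+\Theta E\Theta+(I-\Theta)E(I-\Theta).$$

Because $E$ commutes with $\Theta_0$, the change has norm at most $Ch\eta$. Doing this for all groups gives a matrix $\widehat Y$. The direct sum of the ranges of the projectors $\Theta$ has dimension $w$, contains $\operatorname{Range}(\widehat S)$, and is invariant under $\widehat Y^T\widehat Y$.

For small $h$ both pairs lie in $\mathcal N$, and $(Y,Y^TG)$ is within $\xi=Ch\eta$ of the confined pair $(\widehat Y,\widehat S)$. Fix such an $h$ with $LCh\le\kappa$, and take $\varepsilon=\min\{h,c_0/2\}$. Then (8) holds. ∎

The exponent cannot be improved. The single-vector part of the next proof uses the Lanczos polynomial in the manner of [4].

**Proposition 3.2.** *Suppose that $\tau$ is not a singular value of $Z$, and that those above $\tau$ have multiplicity at most $m\le b$. Use the exhaustive criterion or, if $b=1$, any residual criterion that also requires $\rho_1\le\eta$. There are $\varepsilon,C>0$ such that, for $\eta\le\varepsilon$, $\|Y-Z\|_F\le\varepsilon$ and Gaussian $G$,*

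$$\mathbb P\big(\|\widetilde X-\mathcal S_\tau(Y)\|_F>\sqrt n\,\eta\big)\le C\eta^{b-m+1}.$$

*Proof.* Let $Z$ have $p$ singular values above $\tau$, grouped as before. By Lemma A.1 it suffices to bound the probability that $\operatorname{rank}(\widetilde X)<p$. Let $U_\Gamma$ contain the left singular vectors of $Y$ with indices in $\Gamma$. We claim that this event implies

$$\sigma_{|\Gamma|}(U_\Gamma^TG)\le C\eta\|G\|_F\quad\text{for some group }\Gamma\text{ above }\tau.\tag{9}$$

For the exhaustive criterion, consider

$$Y'=Y-F_\ell^T=M_\ell+(I-\Pi_\ell')Y(I-\Pi_\ell).$$

The two summands have orthogonal row spaces and orthogonal column spaces. Since $\|F_\ell\|_2\le\eta$, the matrix $Y'$ has exactly $p$ singular values above $\tau$. If $M_\ell$ has fewer, then $Y'$ has a singular triplet $(\sigma,u,v)$ with $\sigma>\tau$ and $v\perp\mathcal V_\ell$.

From $G^TYv=0$ and $Yv=\sigma u+F_\ell^Tv$ we get $\|G^Tu\|\le\eta\|G\|_F/\tau$. Moreover, $\|(YY^T-\sigma^2I)u\|\le C\eta$, and $\sigma$ is within $2\varepsilon$ of the value of one group $\Gamma$ above $\tau$. The eigenvalues of $YY^T$ outside this group stay away from $\sigma^2$, so $u$ is within $C\eta$ of $\operatorname{Range}(U_\Gamma)$. This gives (9).

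For $b=1$, put $H=Y^TY$, $s=Y^TG$ and $\chi(x)=\prod_{i\le\ell}(x-\tilde\sigma_i^2)$. The vector $\prod_{i\ge2}(H-\tilde\sigma_i^2I)s$ is a multiple of $\tilde v_1$, and $\|(H-\tilde\sigma_1^2I)\tilde v_1\|=\tilde\sigma_1\rho_1$. Thus $\|\chi(H)s\|\le C\eta\|G\|_F$. For each singular triplet $(\sigma_i,u_i,v_i)$ of $Y$, it follows that

$$\sigma_i\,|\chi(\sigma_i^2)|\,|u_i^TG|\le C\eta\|G\|_F.$$

The values $\sigma_1,\dots,\sigma_p$ are uniformly separated from each other and from $\tau$. If fewer than $p$ Ritz values exceed $\tau$, one of these values stays away from all Ritz values. For this one $|\chi(\sigma_i^2)|\ge c$, and (9) follows again.

Under (9), some row of the Gaussian matrix $U_\Gamma^TG$ has distance $\zeta\le C\eta\|G\|_F$ from the span of the other rows. For a given row, $\zeta^2$ is chi-squared with $b-|\Gamma|+1$ degrees of freedom and is independent of $\omega^2=\|G\|_F^2-\zeta^2$. For small $\eta$ the inequality implies $\zeta\le2C\eta\omega$, which has probability $O(\eta^{b-|\Gamma|+1})$. A union bound completes the proof. ∎

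### 3.2 Convergence analysis

For the negative results we assume

$$\eta_k\to0,\qquad \eta_{k+1}/\eta_k\to1,\tag{10}$$

which covers all polynomial schedules. Note that an iterate of rank less than $r$ has error $\|\widetilde X^k-X^*\|_F\ge\sigma_r(X^*)$.

**Theorem 3.1.** *Run (3) from any $\widetilde Y^0\in\mathcal L$, with independent starts and any residual criterion. Assume (10) and $\sum_k\eta_k^\nu=\infty$.*

*(i) The event that $\widetilde X^k\to X^*$ and $\widetilde Y^k$ tends to a regular dual solution of rank larger than $b$ has probability zero.*

*(ii) If the problem is nondegenerate and $\operatorname{rank}(Y^*)>b$, then $\mathbb P(\widetilde X^k\to X^*)=0$.*

*If $\mu>b$, these conclusions hold for every schedule satisfying (10).*

*Proof.* Fix a regular dual solution $Y^*$ of rank larger than $b$. Let $q<1$ be given by Lemma A.2, and put $K_0=4\sqrt r/(1-q)$. Choose a radius $\varepsilon<\tau-\sigma_{r+1}(Y^*)$ that is admissible in Definition 2.1, in Lemma A.2, and in Proposition 3.1 with $Z=Y^*$ and $K=2K_0$. Consider the event

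$$\mathcal A=\{\operatorname{rank}(\widetilde X^k)\ge r\ \text{ and }\ \|\widetilde Y^k-Y^*\|_F<\varepsilon\ \text{ for all large }k\}.$$

On $\mathcal A$, Lemma A.1 gives $\|\Delta^k\|_F\le\sqrt r\,\eta_k$ for large $k$. By Lemma A.2, $d_k=\operatorname{dist}(\widetilde Y^k,\mathcal M)$ eventually satisfies

$$d_k\le q\,d_{k-1}+2\sqrt r\,\eta_k.$$

Dividing by $\eta_{k+1}$ and using (10), we obtain $\limsup d_k/\eta_{k+1}\le2\sqrt r/(1-q)$. Hence $d_{k-1}\le K_0\eta_k$ for large $k$.

The projection of $\widetilde Y^{k-1}$ onto $\mathcal M$ is within $\varepsilon$ of $Y^*$. By regularity it satisfies every equality $\sigma_i=\sigma_{i+1}$ that $Y^*$ does. Weyl's inequality then shows that $\widetilde Y^{k-1}$ satisfies (6) with $\eta=\eta_k$.

Let $\mathcal F_k$ be generated by the first $k$ iterations, and let $E_k=\{\operatorname{rank}(\widetilde X^k)<r\}$. By Proposition 3.1, on $\mathcal A$ we have

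$$\mathbb P(E_k\mid\mathcal F_{k-1})\ge c\,\eta_k^\nu\quad\text{for all large }k.$$

Lévy's extension of the Borel–Cantelli lemma [15, Theorem 12.15] states that, almost surely, events $E_k\in\mathcal F_k$ occur infinitely often if $\sum_k\mathbb P(E_k\mid\mathcal F_{k-1})=\infty$. On $\mathcal A$ the sum diverges, yet only finitely many $E_k$ occur. Thus $\mathbb P(\mathcal A)=0$.

The regular dual solutions of rank larger than $b$ are covered by countably many of the open balls just chosen. Since $\widetilde X^k\to X^*$ forces $\operatorname{rank}(\widetilde X^k)\ge r$ eventually, this proves (i).

For (ii), it suffices to prove the deterministic implication

$$\widetilde X^k\to X^*\quad\Longrightarrow\quad\widetilde Y^k\to Y^*.\tag{11}$$

Let $U_k,\Sigma_k,V_k$ collect the $r$ leading Ritz triplets at iteration $k$, which lie above $\tau$ for large $k$. Define $\mathcal P_{T_k}$ from $U_k,V_k$ as in Section 2.1. The matrix $U_k(\Sigma_k-\tau I)V_k^T$ is a best rank-$r$ approximation of $\widetilde X^k$, so it tends to $X^*$. Therefore $\mathcal P_{T_k}\to\mathcal P_T$ and $U_k\Sigma_kV_k^T\to\mathcal P_T(Y^*)$.

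The residual test gives

$$\|\mathcal P_{T_k}(\widetilde Y^{k-1})-U_k\Sigma_kV_k^T\|_F\le\sqrt r\,\eta_k,$$

and so $\mathcal P_{T_k}(\widetilde Y^{k-1}-Y^*)\to0$. Since $\mathcal M$ is a point, $\mathcal P_T$ is injective on $\mathcal L$. For large $k$ the maps $\mathcal P_{T_k}$ are thus uniformly bounded below on $\mathcal L$, and (11) follows. ∎

The next theorem shows that (2) is the right series.

**Theorem 3.2.** *Let $\mu\le b$, and suppose that $\nu=1$ or that the problem is nondegenerate. Assume that the exact iterates $Y^k$ from $Y^0=\widetilde Y^0$, and their limit $Y^*$, have no singular value equal to $\tau$ and none above $\tau$ of multiplicity larger than $b$. Use independent starts, a criterion as in Proposition 3.2, and $\eta_k=t\bar\eta_k$ with $\sum_k\bar\eta_k^\nu<\infty$. Then*

$$\mathbb P(\widetilde X^k\to X^*)\ge1-O(t)\qquad\text{as }t\to0.$$

*Proof.* Choose $\varepsilon$ admissible for $Y^*$ in Proposition 3.2, with $m=\mu$, and in Lemma A.2. Take $k_0$ such that $\|Y^k-Y^*\|_F\le\varepsilon/2$ for $k\ge k_0$. Choose $\varepsilon'\le\varepsilon/2$ admissible in Proposition 3.2, with $m=b$, for each of $Y^0,\dots,Y^{k_0-1}$.

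Call iteration $k$ *good* if $\|\Delta^k\|_F\le\sqrt n\,\eta_k$. If the first $k$ iterations are good, (4) gives

$$\|\widetilde Y^k-Y^k\|_F\le2\sqrt n\sum_{j\le k}\eta_j.$$

For small $t$ this is at most $\varepsilon'$ when $k\le k_0$, and for all $k$ when $\nu=1$. In the nondegenerate case, for $k>k_0$ and small $t$, Lemma A.2 gives inductively

$$\|\widetilde Y^k-Y^*\|_F\le q\|\widetilde Y^{k-1}-Y^*\|_F+2\sqrt n\,\eta_k\le\varepsilon.\tag{12}$$

In either case, Proposition 3.2 applies as long as all earlier iterations were good. The probability that $k$ is the first iteration that is not good is at most $C\eta_k$ for $k\le k_0$, and at most $C\eta_k^\nu$ afterwards. These bounds sum to $O(t)$.

Suppose all iterations are good. If $\nu=1$, the errors are summable and the result of [1] applies. Otherwise (12) and $\eta_k\to0$ give $\widetilde Y^k\to Y^*$, and hence $\widetilde X^k\to X^*$. ∎

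**Corollary 3.1.** *Suppose that $\mathcal L$ contains a matrix of rank larger than $b$. Use independent starts and $\eta_k=tk^{-a}$, with $a,t>0$. For almost all data $\mathcal P_\Omega(A)\in\mathcal L$ the following hold.*

*(i) If $a\le1/b$, then $\mathbb P(\widetilde X^k\to X^*)=0$ for every residual criterion and every $\widetilde Y^0$.*

*(ii) If $a>1/b$, the criteria of Proposition 3.2 give convergence with probability $1-O(t)$. This holds for almost every $\widetilde Y^0$, provided each $\delta_k$ avoids a finite set determined by $Y^{k-1}$.*

*Proof.* By Lemma A.3 the problem is nondegenerate, $\operatorname{rank}(Y^*)>b$ and $\mu=1$, so $\nu=b$. This gives (i). Let $\psi$ be the polynomial of that lemma. If $\psi(Y^{k-1})\ne0$, then $\psi(Y^k)$ is a polynomial in $\delta_k$ that is nonzero at $\delta_k=0$. Starting with $\psi(Y^0)\neq0$ and avoiding the roots of these polynomials ensures the hypothesis of Theorem 3.2. ∎

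### 3.3 The case of a fixed starting vector

The experiments in [1] use $b=1$ and a fixed random seed. Reusing the starting vector does not remove the obstruction caused by a repeated singular value.

**Theorem 3.3.** *Let the problem be nondegenerate. Suppose that $Y^*$ has rank $n$ and exactly $n-1$ distinct singular values, the double one lying above $\tau$. Start every call from the same vector $g$, not orthogonal to any of the corresponding $n-1$ left singular subspaces. Then $\widetilde X^k\not\to X^*$ for every $\widetilde Y^0\in\mathcal L$, every residual criterion and every schedule satisfying (10).*

*Proof.* At $Y=Y^*$, the space $\mathcal K_{n-1}(Y^TY,Y^Tg)$ has dimension $n-1$, is invariant, and contains only one direction of the double singular value. For $Y$ near $Y^*$, its projector and its residual matrix depend smoothly on $Y$. Hence

$$\sigma_r(M_{n-1})<\tau,\qquad\|F_{n-1}\|_2\le C\|Y-Y^*\|_F.\tag{13}$$

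Suppose $\widetilde X^k\to X^*$. Then $\widetilde Y^k\to Y^*$ by (11), and $\operatorname{rank}(\widetilde X^k)\ge r$ eventually. By the first inequality in (13), all late calls take $n$ steps, and so they are exact.

Lemma A.2 now gives $\|\widetilde Y^k-Y^*\|_F=O(q^k)$, which is $o(\eta_k)$ by (10). By the second inequality in (13), all late calls end by step $n-1$. This is a contradiction. ∎

The results so far are asymptotic, with constants that depend on the dimension. The next bound holds for a single call in any dimension. It therefore applies to all step sizes, including the long steps used in practice.

**Theorem 3.4.** *Let $\sigma_1(X^*)=\sigma_2(X^*)=\sigma>0$. Let $Y$ satisfy $\sigma_3(Y)^2\le(1-\gamma)\tau^2$, with $0<\gamma\le1$. Apply FROBBND-$r_k$ to $Y$ with threshold $\theta$, checked at every step, from any starting vector. The output satisfies*

$$\|\widetilde X-X^*\|_F\ge c\sqrt\gamma\,\min\{\tau,\ \theta/\tau\},$$

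*where $c>0$ depends only on $\sigma/\tau$.*

*Proof.* Rescale so that $\tau=1$; all constants then depend only on $\sigma$. We may assume that $e:=\|\widetilde X-X^*\|_F\le\sigma/2$. Let $H$ be the restriction of $M_\ell^TM_\ell$ to $\mathcal V_\ell$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. By Weyl's inequality and $\sigma_i(M_\ell)\le\sigma_i(Y)$,

$$1+\sigma\le\lambda_2\le\lambda_1\le C,\qquad\lambda_1-\lambda_2\le Ce,\qquad\lambda_i\le1-\gamma\quad(i\ge3).$$

Let $j+1\le\ell$ be the first step with two Ritz values above $1$. On $\mathcal V_j$, the map $H$ agrees with $Y^TY$. The space $(H-\lambda_1I)\mathcal V_j$ is a hyperplane in $\mathcal V_{j+1}$, and $H-I$ is positive definite on a two-dimensional subspace of $\mathcal V_{j+1}$. Hence there is a unit vector $x\in\mathcal V_j$ such that $y=(H-\lambda_1I)x$ satisfies $y^T(H-I)y>0$.

In the eigenbasis of $H$ we have $y_1=0$, $|y_2|\le\lambda_1-\lambda_2$ and $\gamma\sum_{i\ge3}y_i^2\le(\lambda_2-1)y_2^2$. Thus

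$$\xi:=\|y\|\le Ce/\sqrt\gamma.$$

If $\xi>\sigma/2$ we are done. Otherwise, since $\|\Pi_j(H-\lambda_1I)x\|\le\xi$, some squared Ritz value at step $j$ is within $\xi$ of $\lambda_1$. It belongs to the leading triplet $(\tilde\sigma_1,\tilde u_1,\tilde v_1)$ of that step, which is the only one above $1$.

Write $x=\alpha\tilde v_1+x'$ with $x'\perp\tilde v_1$. The same inequality gives $\|x'\|\le\xi/\sigma\le1/2$, so $|\alpha|\ge1/2$. From $(I-\Pi_j)Hx=(I-\Pi_j)y$ we obtain

$$|\alpha|\,\tilde\sigma_1\rho_1=|\alpha|\,\|(I-\Pi_j)H\tilde v_1\|\le\xi+\lambda_1\xi/\sigma.$$

The quantity tested at step $j$ is therefore $\rho_1(2\tilde\sigma_1+\rho_1)\le C\xi$. The call did not stop at that step, so $\theta\le C\xi\le Ce/\sqrt\gamma$. ∎

With $\theta_k=C/k^{2+\epsilon}$, the error is thus at least of order $k^{-2-\epsilon}$ at every iteration at which the gap condition holds with a fixed $\gamma$. By Lemma A.2, exact SVT with the steps of Section 2.1 converges linearly whenever its dual limit has $\sigma_{r+1}<\tau$.

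## 4 Examples

*Every multiplicity occurs.* Given $n>\mu\ge1$, let $B$ be lower bidiagonal of order $n-\mu+1$, with positive entries on both diagonals. Its singular values are simple, and its leading singular vectors $u,v$ are positive. Scale $B$ so that $\sigma_1(B)>\tau>\sigma_2(B)$, and set

$$Y^*=B\oplus\sigma_1(B)I_{\mu-1},\qquad\Omega=\operatorname{supp}(Y^*),\qquad A=\mathcal S_\tau(Y^*).$$

Then $Y^*$ is a dual solution of rank $n$. The solution $X^*=A$ has rank $\mu$, and its nonzero singular values are all equal.

To check nondegeneracy, let $W\in\mathcal L$ satisfy $\mathcal P_T(W)=0$, that is, $WV=0$ and $U^TW=0$. Its $1\times1$ blocks vanish. Its bidiagonal block $W_1$ satisfies $W_1v=0$ and $u^TW_1=0$. Reading these equations in the order first row, first column, second row, and so on, gives $W_1=0$.

Theorem 3.1(ii) thus applies for every $b<n$. For $\mu=2$, Theorem 3.3 applies as well, for almost every starting vector.

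Repeated singular values also arise from structure. If $A$ is skew-symmetric and $\Omega$ is symmetric, uniqueness in (1) makes $X^*$ skew-symmetric. Then $\mu\ge2$ and $\sigma_1(X^*)=\sigma_2(X^*)$.

*The criteria of [1].* The table lists the exponents $a$ for which the threshold $\theta_k=C/k^a$ almost surely fails. It assumes $b=1$, independent starts, and a nondegenerate problem with $\operatorname{rank}(Y^*)\ge2$. In the second row the test is $\rho_i^2\le\theta_k$ on a set of triplets containing those above $\tau$. This is DEFAULT-RELAXED of [1], with the residuals in place of PROPACK's refined estimates.

| Criterion | $\eta_k$ | Failure for $\mu=1$ | Failure for $\mu\ge2$ |
|---|---|---|---|
| FROBBND, FROBBND-$r_k$ | $\theta_k/(2\tau)$ | $0<a\le1$ | all $a>0$ |
| Squared residual test | $\sqrt{\theta_k}$ | $0<a\le2$ | all $a>0$ |

For $\mu=1$ and larger $a$, Theorem 3.2 gives convergence with probability tending to one as $C\to0$, under its spectral hypothesis and provided $\rho_1\le\eta_k$ is always required. In particular, the $\epsilon$ in $C/k^{2+\epsilon}$ cannot be dropped from the squared residual test. The first row does not contradict [1]. It shows that the assumptions on the Ritz values made there for FROBBND cannot be removed.

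## 5 Conclusions

For nondegenerate problems and independent starts, and under the hypotheses of Theorems 3.1 and 3.2, the series (2) separates almost sure failure from convergence with high probability. For generic data the critical schedule is $k^{-1/b}$. Each additional copy of a singular value costs one vector of the block, and once the copies outnumber the block, no polynomial schedule works.

These results do not cover warm starts, restarts after a near-breakdown, or tests such as FROB that use information beyond the residuals. For $b>1$ they rely on deflation at the level of the tolerance. Except for Theorem 3.4, they are asymptotic and do not say how soon a failure becomes visible. When the dual solution is not unique, it remains open whether $\widetilde X^k$ can converge to $X^*$ without a regular dual limit although (2) diverges.

## Appendix

The first lemma is the standard backward error argument for Ritz triplets.

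**Lemma A.1.** *Let $\sigma_{p+1}(Y)+\sqrt p\,\eta\le\tau$. The output of a residual criterion has rank at most $p$. If its rank is $p$, then $\|\widetilde X-\mathcal S_\tau(Y)\|_F\le\sqrt p\,\eta$.*

*Proof.* The rank bound follows from $\sigma_i(Y\Pi_\ell)\le\sigma_i(Y)$. Let $\widetilde U,\widetilde\Sigma,\widetilde V$ collect the $p$ Ritz triplets above $\tau$, and put $R=Y^T\widetilde U-\widetilde V\widetilde\Sigma$. Then $\widetilde V^TR=0$ and $\|R\|_F\le\sqrt p\,\eta$. These triplets are exact singular triplets of $Y'=Y-\widetilde UR^T$, and $\sigma_{p+1}(Y')\le\tau$ by Weyl's inequality. Hence $\widetilde X=\mathcal S_\tau(Y')$, and nonexpansiveness gives the claim. ∎

The second lemma is a local error bound of a kind familiar for the nuclear norm; compare [16].

**Lemma A.2.** *Let $Y^*$ be a dual solution with $\sigma_{r+1}(Y^*)<\tau$. There are $\varepsilon>0$ and $q\in(0,1)$ such that, for all $k$ and all $Y\in\mathcal L$ with $\|Y-Y^*\|_F\le\varepsilon$,*

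$$\operatorname{dist}(\Phi_k(Y),\mathcal M)\le q\operatorname{dist}(Y,\mathcal M).$$

*Proof.* For small $\varepsilon$, the projection $Z$ of $Y$ onto $\mathcal M$ is a dual solution, and $X=\mathcal S_\tau(Y)=U_X\Sigma_XV_X^T$ has rank $r$. The matrices $U_XV_X^T$, $U_XU_X^T$ and $V_XV_X^T$ are Lipschitz functions of the rank-$r$ matrix $X$ near $X^*$. Since

$$Y-(I-U_XU_X^T)Y(I-V_XV_X^T)=X+\tau U_XV_X^T,$$

we obtain $\|\mathcal P_T(Y-Z)\|_F\le C\|X-X^*\|_F$. The matrix $Y-Z\in\mathcal L$ is orthogonal to the kernel of $\mathcal P_T|_{\mathcal L}$, so $\|Y-Z\|_F\le C'\|X-X^*\|_F$ for some $C'>1$. As $\Phi_k(Z)=Z$, inequality (4) gives the claim with $q^2=1-\beta/C'^2$. ∎

**Lemma A.3.** *Let $n_\Omega$ be the largest rank of a matrix in $\mathcal L$. There is a nonzero polynomial $\psi$ on $\mathcal L$ such that every $Y$ with $\psi(Y)\ne0$ has $n_\Omega$ distinct nonzero singular values, none equal to $\tau$. For almost all data $\mathcal P_\Omega(A)$, the problem is nondegenerate and $\psi(Y^*)\ne0$.*

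*Proof.* For $Y\in\mathcal L$, the function $f_Y(x)=\det(xI-Y^TY)/x^{n_2-n_\Omega}$ is a monic polynomial. Let $\psi(Y)$ be the product of $f_Y(0)$, $f_Y(\tau^2)$ and the discriminant of $f_Y$. The set $\Omega$ contains $n_\Omega$ positions in distinct rows and columns. Filling them with distinct positive numbers other than $\tau$ shows that $\psi\not\equiv0$.

The map $\Psi=\mathcal P_\Omega\circ\mathcal S_\tau:\mathcal L\to\mathcal L$ is Lipschitz, so $\Psi(\{\psi=0\})$ is a null set. On $\{\psi\ne0\}$ it is smooth, and by Sard's theorem its critical values form a null set. For data outside these two sets, any dual solution $Y^*$ has $\psi(Y^*)\neq0$ and is isolated. In particular $\sigma_{r+1}(Y^*)<\tau$, so all nearby points of $\mathcal M$ are dual solutions. Hence $\mathcal M=\{Y^*\}$. ∎
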